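\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\eps}{\varepsilon}

\title{Connected Proportional Cake Cutting\\ with a Logarithmic Incentive Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider dividing a cake among $n$ strategic agents with additive valuations, each of whom must receive a single interval. The \emph{incentive ratio} of a mechanism is the largest factor by which an agent can increase her utility by misreporting. For a proportional mechanism it is trivially at most $n$. Bei, Tao, Wu and Yang proved that every envy-free mechanism with connected pieces has incentive ratio $\Theta(n)$, and asked whether a low ratio is possible under proportionality.

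We show that it is. There is a deterministic mechanism that allocates the whole cake in connected pieces, is exactly proportional, and has incentive ratio $O(\log n)$. A second mechanism, also with ratio $O(\log n)$, gives up exact proportionality. In return it is envy-free up to a constant factor and achieves a constant fraction of the best Nash welfare of any connected allocation. Under either mechanism, no member of a coalition of $k$ agents gains more than a factor of $O(k\log n)$.

Both mechanisms round the equilibrium of a new market for intervals, whose prices no single agent can move by much. The bounds are asymptotic, with large constants. The mechanisms are defined by fixed points, and we do not claim that they run in polynomial time.
\end{abstract}

\section{Introduction}

Cake cutting is the problem of dividing a heterogeneous divisible resource, modeled as the interval $[0,1]$, among $n$ agents who value its parts differently. When the resource is a strip of land, a band of spectrum or time on a machine, a share made of many fragments is of little use. It is then natural to require \emph{connected pieces}: the cake is cut $n-1$ times and each agent takes one interval.

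The two classical fairness notions are compatible with this requirement. An allocation is \emph{proportional} if each agent gets at least $1/n$ of her value for the cake, and \emph{envy-free} if nobody prefers another agent's piece to her own. Connected proportional allocations are found by the protocols of Dubins and Spanier \cite{DS61} and of Even and Paz \cite{EP84}. Connected envy-free allocations exist by a topological argument \cite{Str80,Woo80,Su99}.

Incentives are harder to obtain. No deterministic proportional mechanism is truthful, even if pieces may be disconnected \cite{BST23}. With connected pieces, no deterministic truthful mechanism that allocates the whole cake guarantees any fixed positive share \cite{ML17}. One therefore asks how much a lie can be worth. The \emph{incentive ratio} \cite{CDZ11} is the largest factor by which an agent can raise her utility by misreporting. A proportional mechanism has ratio at most $n$, since an honest agent gets $1/n$ of her total value and a liar gets at most all of it.

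Bei, Tao, Wu and Yang \cite{BTWY23} found that connectivity matters greatly here. Without it, the Maximum Nash Welfare (MNW) mechanism is envy-free and has incentive ratio $2$. With it, \emph{every} envy-free mechanism has incentive ratio $\Theta(n)$. They left open whether a weaker fairness notion, such as proportionality, allows a low ratio. For two agents it does not improve on the trivial bound at all \cite[Proposition~5]{ML17}. To our knowledge, no $o(n)$ bound was known for any deterministic connected mechanism that guarantees even a constant fraction of the proportional share. This paper addresses their question: \emph{must a fair mechanism with connected pieces allow some agent to gain a factor linear in $n$ by lying?}

\subsection{Our Results}

The answer is no. Our main result (Theorem~\ref{thm:prop}) is a deterministic mechanism with connected pieces that is exactly proportional and has incentive ratio $O(\log n)$. It discards no cake and works for all valuations given by integrable densities.

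We then show that the linear lower bound of \cite{BTWY23} does not survive a constant-factor relaxation of envy-freeness (Theorem~\ref{thm:ef}). With different parameters, the same construction is $O(1)$-envy-free and still has incentive ratio $O(\log n)$. This version is only approximately proportional, but its Nash welfare is within a constant factor of the best among connected allocations. It is thus an approximate analogue of the MNW mechanism for connected pieces. For both versions, a coalition of $k$ agents cannot raise the utility of any member by more than a factor of $O(k\log n)$.

The plan is to put a price on every interval so that three properties hold.
\begin{enumerate}
\item Every allocated piece has bounded price.
\item Every agent gets a good fraction of her value for her favorite interval of bounded price.
\item An interval that has a low price after a misreport also has a low price under the true reports.
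\end{enumerate}
Together these bound the gain from lying.

The usual prices, which charge for occupying cake, are not enough. Many agents may each place a tiny fractional demand on tiny intervals inside a long one. They occupy almost none of it, but once they are served it has been cut to bits. We therefore add a \emph{nesting term}: an interval pays for the demand nested inside it and is paid by the demand that surrounds it. This term is antisymmetric, so it cancels when two equilibria are compared, and this gives the third property.

We then round the equilibrium with the topological theorem behind envy-free division, applied to artificial preferences. Each agent asks for the \emph{most expensive} piece that meets her target value. An accounting of the agents' spending shows that no resulting piece is very expensive or very cheap. This gives the first two properties with no loss in proportionality.

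We have not optimized the constants, and the bounds improve on $n$ only for very large $n$. We do not know whether the logarithm is necessary or whether the mechanisms can be run in polynomial time.

\subsection{Related Work}

We study direct mechanisms, to which agents report their entire valuations. Chen, Lai, Parkes and Procaccia \cite{CLPP13} gave a truthful envy-free mechanism, with disconnected pieces, for piecewise uniform valuations. Apart from \cite{BTWY23}, the work closest to ours is that of Menon and Larson \cite{ML17}, who measure the gain from lying additively. Besides the impossibility results above, they give a proportional variant of the Even--Paz protocol in which an agent gains at most about $1-\frac{3}{2n}$ of her total value, against the trivial $1-\frac1n$.

Other relaxations of truthfulness rely on an agent's uncertainty about the others. They include risk-averse truthfulness \cite{BST23}, non-obvious manipulability \cite{OS22} and the degree of truthfulness of \cite{HST25}. Connected proportional mechanisms are known for the first two, but these notions do not limit the gain of a fully informed agent. The incentive ratio does. It was introduced for Fisher markets \cite{CDZ11,CDZZ12}, and versions for coalitions are studied in \cite{HTYZ25}.

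Without incentives, Arunachaleswaran, Barman, Kumar and Rathi \cite{ABKR19} efficiently compute connected allocations that are envy-free up to a factor of $2+o(1)$. We use their observation that approximate envy-freeness implies approximately optimal Nash welfare. Finding a connected envy-free allocation for additive valuations was recently shown to be PPAD-complete \cite{KRS26}.

Several of our tools are borrowed. Without the nesting term, our market is an Eisenberg--Gale program \cite{EG59} with constant elasticity of substitution utilities. Comparing two equilibria by adding their optimality conditions is the standard argument for monotone games \cite{Ros65}. Smoothing a maximum to limit one agent's influence is familiar from the exponential mechanism \cite{MT07}. The charges on pieces in Section~\ref{sec:mech} are the increments of a taut string, as used in nonparametric regression \cite{DK01}.

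\section{Preliminaries}

The cake is $[0,1]$ and there are $n\ge2$ agents. Agent $i$ has an integrable density $f_i\colon[0,1]\to\mathbb R_{\ge0}$ with positive integral, and values a set $S$ at $v_i(S)=\int_S f_i$. This includes the piecewise constant densities of \cite{BTWY23}. Intervals are closed, and two intervals \emph{overlap} if their intersection has positive length.

A \emph{division} is a list of cuts $0=z_0\le z_1\le\dots\le z_n=1$. Its \emph{pieces} are $P_j=[z_{j-1},z_j]$. A \emph{connected allocation} $(A_1,\dots,A_n)$ assigns the pieces of a division to the agents bijectively, so no cake is discarded. It is \emph{proportional} if $v_i(A_i)\ge v_i([0,1])/n$ for all $i$. It is \emph{$\alpha$-envy-free} if $v_i(A_{i'})\le\alpha\,v_i(A_i)$ for all $i,i'$. Its \emph{Nash welfare} is $(\prod_i v_i(A_i))^{1/n}$. A \emph{connected mechanism} $M$ deterministically maps each profile $f=(f_1,\dots,f_n)$ to a connected allocation $(M_1(f),\dots,M_n(f))$.

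\begin{definition}[Incentive Ratio]
For fixed $n$, the \emph{$k$-coalition ratio} of $M$ is the supremum of
\[
\frac{v_i(M_i(f'))}{v_i(M_i(f))}
\]
over all agents $i$ and all profiles $f,f'$ that differ in at most $k$ coordinates, where $v_i$ is given by $f_i$. The \emph{incentive ratio} is the same supremum over profiles that differ only in coordinate $i$.
\end{definition}

We need the existence theorem for connected envy-free divisions in its general form, where preferences may depend on the entire division.

\begin{theorem}[\cite{Str80,Woo80,Su99}]\label{thm:kkm}
Suppose that in every division each agent \emph{prefers} at least one piece, and prefers no piece of length zero. Suppose also that for all $i,j$ the set of divisions in which agent $i$ prefers the $j$th piece is closed. Then there is a connected allocation in which every agent receives a piece she prefers.
\end{theorem}

\paragraph{Parameters}
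For $n<2^{15}$ our mechanisms return any connected envy-free allocation. This is proportional, so all ratios are at most $2^{15}$. From now on $n\ge2^{15}$. Let $\beta=4\lceil\log_2n\rceil$. We treat two settings of an integer $m$ and a budget $\eps$ at once:
\[
\text{(P)}\quad m=n,\ \ \eps=1/\beta;\qquad\qquad\text{(E)}\quad m=n^2,\ \ \eps=1.
\]
Setting (P) will give proportionality and setting (E) constant envy. In both, we put $T=6000/\eps$ and scale every report so that $v_i([0,1])=m$.

\section{A Stable Market for Intervals}\label{sec:market}

In this section we define prices for intervals and show that changing a few reports cannot change them by much (Theorem~\ref{thm:stable}).

\subsection{Equilibrium}

For each agent $i$, split the cake at the leftmost points where her cumulative value reaches $1,\dots,m-1$. This gives her $m$ \emph{cells}, each worth $1$ to her, and we denote their set by $C_i$. A \emph{block} of agent $i$ is a nonempty union of consecutive cells of hers. Cells and blocks of different agents are regarded as distinct, even when they coincide as intervals. The \emph{grid} is the set of endpoints of all cells. A \emph{segment} is an interval between two consecutive grid points.

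A \emph{demand} $D$ gives each block $J$ a weight $D_J\ge0$. For $c\in C_i$, let $x_c$ be the total weight of agent $i$'s blocks that contain $c$. The \emph{load} at a point $z$ off the grid is
\[
L(z)=\sum_{J\ni z}D_J=\sum_{c\ni z}x_c .
\]
A \emph{rent} is a function $\lambda\ge0$ that is constant on each segment. We write $\lambda(I)=\int_I\lambda$.

For intervals $I=[p_I,q_I]$ and $J=[p_J,q_J]$, define
\[
K(I,J)=\tfrac12\sgn(q_I-q_J)-\tfrac12\sgn(p_I-p_J)=-K(J,I).
\]
Thus $K(I,J)\in\{\frac12,1\}$ if $J\subsetneq I$, while $K(I,J)\in\{-\frac12,-1\}$ if $I\subsetneq J$, and $K(I,J)=0$ otherwise. Given $D$ and $\lambda$, the \emph{cost} of an interval $I$ is the sum of a fixed fee, its rent and a nesting term:
\begin{equation}\label{eq:cost}
\pi(I)=2+\lambda(I)+\sum_J D_JK(I,J).
\end{equation}

\begin{definition}\label{def:eq}
An \emph{equilibrium} consists of a demand $D$, a rent $\lambda$ and a number $w_c>0$ for each cell, subject to the following conditions. Here $w(J)$ is the sum of $w_c$ over the cells that make up the block $J$.
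\begin{enumerate}
\item[(a)] $L\le1$, and $\lambda=0$ wherever $L<1$.
\item[(b)] $w(J)\le\pi(J)$ for every block $J$, with equality if $D_J>0$.
\item[(c)] For each agent $i$ and each $c\in C_i$, the \emph{spending} $s_c=x_cw_c$ satisfies
\[
s_c=\eps\cdot\frac{w_c^{-\beta}}{\sum_{c'\in C_i}w_{c'}^{-\beta}}.
\]
\end{enumerate}
\end{definition}

One can think of $w_c$ as the effective cost of cell $c$ to its owner. By (b) and (c), the sum of $D_J\pi(J)$ over the blocks of one agent is exactly $\eps$. She spreads this budget smoothly over her cells, strongly favoring those of low cost.

\begin{lemma}\label{lem:exist}
Every profile has an equilibrium.
\end{lemma}

The proof is a fixed-point argument and appears in Appendix~\ref{app:exist}.

\subsection{Prices and Spending}

Fix an equilibrium. For grid points $z$, let
\[
a(z)=\lambda([0,z])+\tfrac12\sum_JD_J\sgn(z-p_J),\qquad
b(z)=2+\lambda([0,z])+\tfrac12\sum_JD_J\sgn(z-q_J).
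\]
Extend $a$ and $b$ linearly over each segment. Both are continuous and nondecreasing. At a grid point, $b-a$ equals $2$ minus the average of the loads on its two sides, taking the load outside the cake to be zero. Hence
\begin{equation}\label{eq:tube}
1\le b(z)-a(z)\le2\qquad\text{for all }z\in[0,1].
\end{equation}
The \emph{price} of an interval is
\[
\phi([p,q])=b(q)-a(p).
\]
It is at least $1$ and is monotone under inclusion. It equals $\pi$ on intervals whose endpoints are grid points, and in particular on blocks.

Call a block $J$ \emph{tight} if $w(J)=\phi(J)$. A \emph{valley} of agent $i$ at level $\eta$ is a maximal block of hers all of whose cells have $w_c\le\eta$.

\begin{lemma}\label{lem:valley}
Every valley is tight. Moreover, let $B=[p,q]$ be a block contained in a tight block $J$ of the same agent. Then $w(B)\ge h^+-h^-$, where
\[
h^-=\begin{cases}a(p)&\text{if }p=p_J,\\ b(p)&\text{otherwise,}\end{cases}
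\qquad
h^+=\begin{cases}b(q)&\text{if }q=q_J,\\ a(q)&\text{otherwise.}\end{cases}
\]
In particular, $w(B)\ge a(q)-b(p)$.
\end{lemma}

\begin{proof}
All sums in this proof are over the cells or blocks of one agent. Let $\tilde D_J$ be the measure of the set of $h>0$ for which $J$ is a maximal block of cells with $x_c\ge h$. Then $\tilde D$ and $D$ induce the same numbers $x_c$. By (c), $x_c$ is a strictly decreasing function of $w_c$, so every valley $J$ has $\tilde D_J>0$.

At a cell endpoint $z$, the weight of blocks starting at $z$ minus the weight of blocks ending there is the jump of $x$ at $z$. This holds for both $D$ and $\tilde D$, and for $\tilde D$ one of the two weights is zero. So both weights for $D$ exceed those for $\tilde D$ by the same amount $\mu_z\ge0$. Therefore
\[
\sum_J\tilde D_Jw(J)=\sum_cx_cw_c=\sum_JD_J\phi(J)=\sum_J\tilde D_J\phi(J)+\sum_z\mu_z\bigl(b(z)-a(z)\bigr).
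\]
The last sum is nonnegative and $w(J)\le\phi(J)$ for every block. So every block with $\tilde D_J>0$ is tight.

For the second claim, start from $w(J)=b(q_J)-a(p_J)$. If $p>p_J$, subtract $w([p_J,p])\le b(p)-a(p_J)$. If $q<q_J$, subtract $w([q,q_J])\le b(q_J)-a(q)$.
\end{proof}

Let $\theta_i=1/\min_{c\in C_i}w_c$. This is the best value per unit price that agent $i$ can get from a block. A cell $c\in C_i$ is \emph{good} if $w_c\le2/\theta_i$, and \emph{bad} otherwise.

\begin{lemma}\label{lem:basic}
The following hold for every agent $i$ and every interval $I$ of positive length.
\begin{enumerate}
\item[(i)] The blocks that overlap $I$ have total weight at most $2\phi(I)$.
\item[(ii)] $\theta_i\ge48$. In setting (E), also $\theta_i>3T$.
\item[(iii)] $v_i(I)\le\theta_i\phi(I)+2$.
\item[(iv)] All agents together spend at most $\eps/2$ on bad cells.
\end{enumerate}
\end{lemma}

\begin{proof}
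Let $\nu(I)$ be the weight of the blocks contained in $I$. Let $G$ be an interval of positive length with endpoints in the grid. The blocks containing $G$ have total weight at most $1$, so \eqref{eq:cost} gives
\begin{equation}\label{eq:nu}
1+\lambda(G)+\tfrac12\nu(G)\ \le\ \phi(G)\ \le\ 2+\lambda(G)+\nu(G).
\end{equation}

(i) If $I$ contains a block, apply \eqref{eq:nu} to the largest such $G\subseteq I$. This gives $\nu(I)\le2\phi(I)-2$, which is also true if $I$ contains no block. Any other block that overlaps $I$ has an endpoint of $I$ in its interior. These blocks have total weight at most $2$.

(ii) By \eqref{eq:nu} and (a),
\[
\eps n=\sum_JD_J\phi(J)\ge\sum_JD_J\bigl(1+\lambda(J)\bigr)=\nu([0,1])+\lambda([0,1])\ge\phi([0,1])-2.
\]
The whole cake is a block of agent $i$, so $m/\theta_i\le\phi([0,1])\le2+\eps n$. In setting (P) this gives $\theta_i\ge(2/n+1/\beta)^{-1}\ge48$, as $\beta\ge60$. In setting (E) it gives $\theta_i\ge n-2>18000=3T$.

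(iii) The cells of $i$ inside $I$, if there are any, form a block $J$ with $v_i(J)\le\theta_iw(J)\le\theta_i\phi(I)$. At most two other cells of $i$ overlap $I$.

(iv) By (c), a bad cell has $s_c\le\eps2^{-\beta}\le\eps n^{-4}$. There are $nm\le n^3$ cells.
\end{proof}

Let $s(I)$ be the total spending of all agents on cells that overlap $I$. The next lemma shows that spending and price are comparable.

\begin{lemma}\label{lem:spend}
For every interval $I$ of positive length,
\[
\phi(I)-6\le s(I)\le8\phi(I).
\]
Cells that are not contained in $I$ contribute at most $3$ to $s(I)$.
\end{lemma}

\begin{proof}
A cell that overlaps $I$ without being contained in it has an endpoint of $I$ in its interior. The numbers $x_c$ of these cells therefore sum to at most $2$. Good cells have $w_c\le1$, so the last claim follows from Lemma~\ref{lem:basic}(iv).

\paragraph{Upper bound}
The cells of a block $J$ that lie inside $I$ have total $w$ at most $\phi(J\cap I)\le2+\int_{J\cap I}da$. By Lemma~\ref{lem:basic}(i), the spending on cells inside $I$ is thus at most
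\[
\sum_{J\text{ overlapping }I}D_J\Bigl(2+\int_{J\cap I}da\Bigr)\le4\phi(I)+\int_IL\,da\le5\phi(I).
\]
Hence $s(I)\le5\phi(I)+3\le8\phi(I)$.

\paragraph{Lower bound}
Let $G$ be the smallest interval with grid endpoints that contains $I$. The same cells overlap $G$ and $I$. For a block $J$ that overlaps $G$ and has $D_J>0$, let $J^G$ be the block formed by its cells that overlap $G$. Then $s(I)=\sum_JD_Jw(J^G)$.

If $J\subseteq G$, then $w(J^G)=\phi(J)\ge1+\lambda(J)$. Otherwise, writing $J^G=[p,q]$, Lemma~\ref{lem:valley} and \eqref{eq:tube} give
\[
w(J^G)\ge a(q)-a(p)-2\ge\lambda(J\cap G)-2 .
\]
Blocks of the second kind have total weight at most $2$. Using (a) and \eqref{eq:nu},
\[
s(I)\ge\nu(G)+\int_GL\lambda-4=\nu(G)+\lambda(G)-4\ge\phi(G)-6\ge\phi(I)-6.\qedhere
\]
\end{proof}

\subsection{Stability}

\begin{theorem}\label{thm:stable}
Let $\phi$ and $\phi'$ be the prices in arbitrary equilibria of two profiles that differ in at most $k$ reports. Then every interval $I$ of positive length satisfies
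\[
\phi(I)\le28\,\phi'(I)+3k\eps\beta.
\]
\end{theorem}

\begin{proof}
Primes refer to the second equilibrium, and $|D|$ denotes the total weight of $D$. Formula \eqref{eq:cost} defines $\pi$ and $\pi'$ on all intervals. By (a), both are at least $1$ on intervals of positive length. Since $K$ is antisymmetric and $L\lambda=\lambda$,
\[
\eps n=\sum_JD_J\pi(J)=2|D|+\int\lambda,
\]
and likewise for the second equilibrium. Now evaluate each demand at the costs of the other equilibrium. The two nesting terms cancel, again by antisymmetry, so
\begin{equation}\label{eq:cross}
\sum_JD_J\pi'(J)+\sum_JD'_J\pi(J)=2|D|+2|D'|+\int L\lambda'+\int L'\lambda\le2\eps n.
\end{equation}

Consider an agent $i$ whose report is unchanged. She has the same cells and blocks in both markets. By (b) and the inequality $u\ge1+\ln u$, her contribution to the left side of \eqref{eq:cross} is at least
\[
\sum_{c\in C_i}\Bigl(s_c\frac{w'_c}{w_c}+s'_c\frac{w_c}{w'_c}\Bigr)\ \ge\ 2\eps+\sum_{c\in C_i}(s_c-s'_c)\ln\frac{w'_c}{w_c}.
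\]
By (c), the difference $\ln(s_c/s'_c)-\beta\ln(w'_c/w_c)$ is the same for all $c\in C_i$. Also $\sum_{c\in C_i}(s_c-s_c')=0$. So the last sum equals $\frac1\beta\sum_{c\in C_i}\delta_c$, where
\[
\delta_c=(s_c-s'_c)\ln(s_c/s'_c)\ge0 .
\]
The remaining agents contribute nonnegative amounts to \eqref{eq:cross}. Hence the sum of $\delta_c$ over all cells of unchanged agents is at most $2k\eps\beta$.

If $s_c>es'_c$, then $\delta_c\ge s_c-s'_c$. So $s_c\le es'_c+\delta_c$ in every case. The changed agents spend at most $k\eps$ in total, which gives $s(I)\le e\,s'(I)+3k\eps\beta$. By Lemma~\ref{lem:spend},
\[
\phi(I)\le6+8e\,\phi'(I)+3k\eps\beta\le28\,\phi'(I)+3k\eps\beta.\qedhere
\]
\end{proof}

\section{Incentive Guarantees with Connected Pieces}\label{sec:mech}

In this section we turn an equilibrium into a connected allocation and prove our two main theorems. Both hold for arbitrary integrable densities, and all hidden constants are absolute.

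\begin{theorem}\label{thm:prop}
There is a deterministic connected mechanism that is proportional and has incentive ratio $O(\log n)$. It is also $O(\log n)$-envy-free, and its $k$-coalition ratio is $O(k\log n)$ for every $k\ge1$.
\end{theorem}

\begin{theorem}\label{thm:ef}
There is a deterministic connected mechanism that is $O(1)$-envy-free and has incentive ratio $O(\log n)$. Its Nash welfare is at least a constant fraction of that of every connected allocation, and its $k$-coalition ratio is $O(k\log n)$ for every $k\ge1$.
\end{theorem}

\subsection{The Mechanism}

Fix an equilibrium. Given a division $z_0,\dots,z_n$, choose $g_0,\dots,g_n$ to minimize $\sum_j(g_j-g_{j-1})^2$ subject to
\[
g_0=a(0),\qquad g_n=b(1),\qquad a(z_j)\le g_j\le b(z_j)\quad(0<j<n).
\]
The objective is strictly convex in the free variables, and the feasible box moves continuously with the division. So the minimizer is unique and depends continuously on the division. The \emph{charge} of piece $P_j$ is $y_j=g_j-g_{j-1}$. A \emph{run} is a nonempty set of consecutive pieces, which we identify with their union.

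\begin{lemma}\label{lem:string}
The total charge of a run $R$ lies between $\phi(R)-4$ and $\phi(R)$. Suppose that $R=P_{j+1}\cup\dots\cup P_l$ is a maximal run of pieces of charge at most $\eta$, for some $\eta$. Then $g_j=a(z_j)$ and $g_l=b(z_l)$, so the total charge of $R$ is exactly $\phi(R)$. All charges are positive.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:tube}. For the second, if $j>0$ then $y_j>y_{j+1}$. Lowering $g_j$ would decrease the objective, so $g_j=a(z_j)$. For $j=0$ this holds by definition. The right end is symmetric. Finally, take $\eta$ to be the smallest charge. A maximal run of pieces with this charge has total charge $\phi(R)\ge1$, so $\eta>0$.
\end{proof}

The \emph{target} of agent $i$ is
\[
d_i=\max\Bigl\{1,\ \frac{\theta_i}{3T}\Bigr\}.
\]
A division may have no piece that meets the target, so we let $\tau_i=\min\{d_i,\max_jv_i(P_j)\}$. Note that $\tau_i\ge1$, because $m\ge n$. We say that agent $i$ \emph{prefers} $P_j$ if
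\begin{equation}\label{eq:prefer}
v_i(P_j)\ge\tau_i,\qquad\text{and}\qquad v_i(P_l)\le\tau_i\ \text{ for every $l$ with }y_l>y_j.
\end{equation}
Among the pieces worth at least $\tau_i$, one with the largest charge is preferred. A piece of length zero is never preferred. Values, charges and $\tau_i$ are continuous in the division, so \eqref{eq:prefer} defines a closed set. Theorem~\ref{thm:kkm} therefore applies.

The mechanism has two steps.
\begin{enumerate}
\item Choose an equilibrium for the reported profile.
\item Return a connected allocation in which every agent gets a piece she prefers in the sense of \eqref{eq:prefer}.
\end{enumerate}
Both choices may be made by any fixed rule. The guarantees do not depend on the rule.

\subsection{Analysis}

From now on, $P_1,\dots,P_n$ is the division returned by the mechanism. Every piece has positive length. We first show that no piece is expensive.

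\begin{lemma}\label{lem:upper}
Every piece has $\phi(P_j)\le26$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:string}, it suffices to show that the set $\Lambda$ of pieces with charge above $22$ is empty. Suppose not. Call the $|\Lambda|$ agents who receive these pieces \emph{holders}. Fix $P\in\Lambda$, so that $\phi(P)>22$.

If agent $i$ is not a holder, then $P$ has a higher charge than her own piece, and \eqref{eq:prefer} gives $v_i(P)\le d_i$. The number of her cells that overlap $P$ is thus at most
\[
d_i+2\le\frac{\theta_i}{3T}+3\le\frac{\theta_i}{8},
\]
using $\theta_i\ge48$. The good ones among them have total $w$ at most $1/4$. For each of them, $x_c$ is at most the weight of her blocks that overlap $P$. By Lemma~\ref{lem:basic}(i) and (iv), all non-holders together contribute at most $\phi(P)/2+1/2$ to $s(P)$.

By Lemma~\ref{lem:spend}, the spending of the holders on cells contained in $P$ is at least
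\[
\phi(P)-6-3-\frac{\phi(P)}2-\frac12>1\ge\eps.
\]
No cell is contained in two pieces. Summing over $P\in\Lambda$, the holders spend more than $\eps|\Lambda|$, which is their entire budget.
\end{proof}

The next lemma says that no piece is very cheap. By Lemma~\ref{lem:string}, this prevents cuts from piling up in an interval of low price.

\begin{lemma}\label{lem:lower}
Every piece has charge $y_j>1/T$.
\end{lemma}

The proof is in Appendix~\ref{app:lower}. The idea is that an agent takes a very cheap piece only if no more expensive piece exceeds her target. We show that such an agent spends a constant fraction of her budget close to the very cheap pieces. Lemma~\ref{lem:spend} leaves no room for that much spending there.

\begin{lemma}\label{lem:target}
Every agent $i$ receives value at least $d_i$.
\end{lemma}

\begin{proof}
Let $J$ be a valley of agent $i$ at level $1/\theta_i$. It is tight by Lemma~\ref{lem:valley}, so $v_i(J)=\theta_i\phi(J)$. The pieces contained in $J$ have total charge at most $\phi(J)$, so by Lemma~\ref{lem:lower} there are at most $T\phi(J)$ of them. Hence $J$ is covered by at most $T\phi(J)+2\le3T\phi(J)$ pieces, and one of them is worth at least $\theta_i/(3T)$ to her. Some piece is also worth at least $1$. Thus $\tau_i=d_i$, and the claim follows from \eqref{eq:prefer}.
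\end{proof}

We can now prove the main theorems.

\begin{proof}[Proof of Theorems~\ref{thm:prop} and~\ref{thm:ef}]
Use setting (P) for Theorem~\ref{thm:prop} and setting (E) for Theorem~\ref{thm:ef}. Let $A$ be the allocation for a profile $f$, and let $\phi$, $\theta_i$ and $d_i$ refer to its equilibrium.

\paragraph{Incentives}
Let $f'$ differ from $f$ in at most $k$ reports, and let $A'$ and $\phi'$ be its allocation and prices. Lemma~\ref{lem:upper} gives $\phi'(A'_i)\le26$. By Theorem~\ref{thm:stable}, $\phi(A'_i)\le728+3k\eps\beta$. Lemmas~\ref{lem:basic}(iii) and~\ref{lem:target} now give
\[
\frac{v_i(A'_i)}{v_i(A_i)}\le\frac{\theta_i\phi(A'_i)+2}{d_i}\le3T(728+3k\eps\beta)+2=18000\Bigl(\frac{728}{\eps}+3k\beta\Bigr)+2.
\]
In both settings $1/\eps\le\beta$, so this is $O(k\log n)$. Taking $k=1$ bounds the incentive ratio.

\paragraph{Fairness}
In setting (P), Lemma~\ref{lem:target} gives $v_i(A_i)\ge1=v_i([0,1])/n$, so $A$ is proportional. In both settings, for all agents $i$ and $i'$,
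\[
v_i(A_{i'})\le26\theta_i+2\le\alpha\,v_i(A_i),\qquad\text{where }\alpha=78T+2.
\]
This $\alpha$ is $O(\log n)$ in setting (P) and is a constant in setting (E).

\paragraph{Nash welfare}
We repeat the argument of \cite{ABKR19}. Let $A^*$ be any connected allocation, and suppose that $A^*_i$ overlaps $n_i$ pieces of $A$. Then $\sum_in_i\le2n-1$ and $v_i(A^*_i)\le\alpha n_iv_i(A_i)$. By the AM--GM inequality, the Nash welfare of $A^*$ is at most $2\alpha$ times that of $A$.
\end{proof}

\section{Discussion and Future Directions}

With connected pieces, exact envy-freeness forces a linear incentive ratio \cite{BTWY23}. We have shown that exact proportionality allows a logarithmic one, and so does envy-freeness up to a constant factor.

The main remaining question is whether a connected proportional mechanism can have a constant incentive ratio. We know of no lower bound that grows with $n$. Our logarithm comes from the exponent $\beta$, which must be large enough that a few good cells outweigh polynomially many bad ones. A constant ratio would seem to need a different way of stabilizing demand.

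The envy factor in Theorem~\ref{thm:ef} is a large constant. It would be interesting to know for which $\alpha$ an $\alpha$-envy-free connected mechanism can have incentive ratio $o(n)$, and in particular whether every $\alpha>1$ allows it. We also do not know whether one mechanism can combine exact proportionality, constant envy and a logarithmic ratio.

Finally, our rounding step uses Theorem~\ref{thm:kkm}, whose computational version is hard in general \cite{KRS26}. Connected proportional allocations themselves are easy to compute, so one may hope for a polynomial-time mechanism with the guarantee of Theorem~\ref{thm:prop}.

\appendix

\section{Proof of Lemma~\ref{lem:exist}}\label{app:exist}

Let $\Delta$ be the compact polytope of demands whose load is at most $1$ on every segment. Put $\rho=\beta/(\beta+1)$ and
\[
U(D)=\frac{\eps}{\rho}\sum_i\ln\sum_{c\in C_i}x_c^{\rho}.
\]
This is a concave function with values in $[-\infty,\infty)$. For $D\in\Delta$, let $\Gamma(D)$ be the set of $\tilde D\in\Delta$ that maximize
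\[
U(\tilde D)-\sum_I\tilde D_I\Bigl(2+\sum_JD_JK(I,J)\Bigr),
\]
where $I$ and $J$ range over blocks. The objective is concave in $\tilde D$, and its exponential is continuous in $(D,\tilde D)$. So $\Gamma$ has nonempty convex values and a closed graph. By Kakutani's theorem, some $D$ satisfies $D\in\Gamma(D)$.

A small positive demand has finite $U$ and satisfies the load constraints strictly. The maximization problem at $D$ therefore has Lagrange multipliers, one for each segment. Spread each multiplier uniformly over its segment to obtain a rent $\lambda$. Complementary slackness gives (a), and $D$ maximizes
\[
U(\tilde D)-\sum_I\tilde D_I\pi(I)
\]
over all $\tilde D\ge0$, with $\pi$ held fixed.

Every $x_c$ is positive. Otherwise, raising the weight of the one-cell block $c$ would have infinite marginal utility and finite marginal cost. For $c\in C_i$, define
\[
w_c=\frac{\partial U}{\partial x_c}=\frac{\eps\,x_c^{\rho-1}}{\sum_{c'\in C_i}x_{c'}^{\rho}}>0.
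\]
Then $\partial U/\partial D_J=w(J)$, so the first-order conditions are exactly (b). Since $\beta(1-\rho)=\rho$, the numbers $w_c^{-\beta}$ for $c\in C_i$ are proportional to $x_c^\rho$. As $x_cw_c=\eps x_c^\rho/\sum_{c'\in C_i}x_{c'}^\rho$, this gives (c).\qed

\section{Proof of Lemma~\ref{lem:lower}}\label{app:lower}

For $u>0$, let $N(u)$ be the number of pieces with charge at most $1/u$. Suppose for contradiction that $N(T)\ge1$. Choose $t\in(0,T]$ to maximize $t^{\beta/4}N(t)$. The maximum is attained because $N$ is a left-continuous nonincreasing step function. Write $N_*=N(t)\ge1$. We have $(T/t)^{\beta/4}\le n\le2^{\beta/4}$, so
\begin{equation}\label{eq:t}
t\ge T/2=3000/\eps,\qquad\text{and}\qquad N(u)\le N_*\,(t/u)^{\beta/4}\quad\text{for }0<u\le t.
\end{equation}

Call the $N_*$ pieces of charge at most $1/t$ \emph{crowded}. A \emph{cluster} is a maximal run of crowded pieces, and a \emph{gap} is a maximal run of uncrowded pieces. By Lemma~\ref{lem:string},
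\begin{equation}\label{eq:clusters}
\sum_{\text{clusters }R}\phi(R)\le N_*/t.
\end{equation}
In particular, there are at most $N_*/t$ clusters. Enlarge each cluster $R=[p,q]$ to the interval
\[
R^+=\{z\in[0,1]:\ a(p)-3\le a(z)\le a(q)+3\}.
\]
By \eqref{eq:tube}, $\phi(R^+)\le\phi(R)+7\le8\phi(R)$. A cell is \emph{near} if it overlaps some $R^+$, and \emph{far} otherwise. Each far cell is contained in a gap. By Lemma~\ref{lem:spend} and \eqref{eq:clusters}, the total spending on near cells is at most $64N_*/t$.

We will show that \emph{each agent who receives a crowded piece spends at least $\eps/45$ on near cells}. This gives $\eps N_*/45\le64N_*/t$, that is, $t\le2880/\eps$, which contradicts \eqref{eq:t}.

Fix such an agent $i$ and write $d=d_i$. All cells and blocks below are hers. By \eqref{eq:prefer}, each uncrowded piece is worth at most $d$ to her. Let $F(u)$ be the number of her far cells with $w_c\le1/u$. The following lemma shows that many such cells force many pieces of low charge.

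\begin{lemma}\label{lem:far}
If $u>2d+2$ and $F(u)>0$, then there is a set $Q$ of uncrowded pieces with
\[
|Q|\ge F(u)\,\frac{u-2d-2}{du}
\]
whose average charge is at most $d/(u-2d-2)$.
\end{lemma}

\begin{proof}
Consider a valley $J$ at level $1/u$ and a gap $H=[\ell,r]$ such that $J\cap H$ contains a far cell. Let $B=[p,q]$ be the block formed by the cells of $J$ that overlap $H$, and let $|B|$ be its number of cells. By Lemma~\ref{lem:valley}, $w(B)\ge h^+-h^-$, with $h^\pm$ as defined there.

If $p\ne p_J$, then the cell of $J$ ending at $p$ does not overlap $H$. So $0<p\le\ell$, and a cluster ends at $\ell$. Similarly, if $q\ne q_J$, then $r\le q<1$ and a cluster starts at $r$.

\emph{First, the pieces contained in $J\cap H$ have total charge at most $w(B)$.} It suffices to show that $h^-\le g_j\le h^+$ for every cut $z_j\in J\cap H$. If $p=p_J$, then $g_j\ge a(z_j)\ge a(p)=h^-$. Otherwise a cluster ends at $\ell$, so by Lemma~\ref{lem:string} the value of $g$ at that cut is $b(\ell)$. Charges are positive, so $g_j\ge b(\ell)\ge b(p)=h^-$. In the same way, $g_j\le b(q)$ if $q=q_J$, and $g_j\le a(r)\le a(q)$ otherwise.

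\emph{Second, $w(B)\ge1$.} If $B=J$, then $w(B)=\phi(J)\ge1$. If $p\ne p_J$, then $B$ contains a far cell to the right of the cluster ending at $\ell$, so $a(q)\ge a(\ell)+3\ge a(p)+3$. If $q\neq q_J$, then likewise $a(p)\le a(r)-3\le a(q)-3$. In both of these cases, $w(B)\ge a(q)-b(p)\ge1$ by \eqref{eq:tube}.

Since $w(B)\le|B|/u$, the second fact gives $|B|\ge u$. All cells of $B$ except possibly the first and last lie in $H$, so $v_i(J\cap H)\ge|B|-2$. Each piece of $H$ is worth at most $d$, and at most two of them overlap $J\cap H$ without being contained in it. The number of pieces contained in $J\cap H$ is therefore at least
\[
\frac{|B|-2}{d}-2\ \ge\ |B|\,\frac{u-2d-2}{du}.
\]
By the first fact their total charge is at most $|B|/u$. Their average charge is thus at most $d/(u-2d-2)$.

Let $Q$ consist of these pieces, over all pairs $(J,H)$ as above. Different pairs contribute different pieces. Every cell counted by $F(u)$ lies in one of the blocks $B$, so the sum of their sizes is at least $F(u)$. The lemma follows.
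\end{proof}

Uncrowded pieces have charge greater than $1/t$. So under the hypotheses of Lemma~\ref{lem:far} we must have $u-2d-2<dt$. As $d\ge1$, it follows that
\begin{equation}\label{eq:zero}
F(u)=0\qquad\text{for }u\ge d(t+4).
\end{equation}

\paragraph{Case 1: $d>1$}
Here $\theta_i/2=3Td/2\ge d(t+4)$, so by \eqref{eq:zero} all her good cells are near. By Lemma~\ref{lem:basic}(iv), she spends at least $\eps/2$ on them.

\paragraph{Case 2: $d=1$}
By Lemma~\ref{lem:basic}(ii), this happens only in setting (P). Thus $m=n$ and $t\ge3000\beta$. Her spending on a cell is proportional to $w_c^{-\beta}$, so we compare the sums of these numbers over near and far cells.

The $n-N_*$ uncrowded pieces are each worth at most $1$ to her, so the clusters together are worth at least $N_*$. There are at most $N_*/t$ clusters, so they contain $n_0\ge N_*(1-2/t)$ whole cells of hers. These cells are near. By (b) and \eqref{eq:clusters}, their total $w$ is at most $N_*/t$. Jensen's inequality gives
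\begin{equation}\label{eq:near}
\sum_{c\text{ near}}w_c^{-\beta}\ge n_0\Bigl(\frac{n_0t}{N_*}\Bigr)^{\beta}\ge N_*t^\beta\Bigl(1-\frac2t\Bigr)^{\beta+1}\ge\frac12N_*t^\beta.
\end{equation}

For the far cells, let $t/2\le u<t+4$ with $F(u)>0$, and take $Q$ from Lemma~\ref{lem:far}. Then $|Q|\ge F(u)/2$. The numbers $y_j-1/t$ for $P_j\in Q$ are positive and have average at most $\frac1{u-4}-\frac1t$. By Markov's inequality, at least half of the pieces in $Q$ satisfy
\[
y_j\le\frac2{u-4}-\frac1t\le\frac{t}{(u-4)^2},
\]
where the last step is the AM--GM inequality. Since $(u-4)^2/t\le t$, we can apply \eqref{eq:t} to get
\[
F(u)\le4N\Bigl(\frac{(u-4)^2}{t}\Bigr)\le4N_*\Bigl(\frac{t}{u-4}\Bigr)^{\beta/2}\le8N_*\Bigl(\frac tu\Bigr)^{\beta/2}.
\]
The last inequality uses $(1-4/u)^{\beta/2}\ge1-2\beta/u\ge1/2$. For $u<t/2$ we use $F(u)\le n\le2^\beta$, and for $u\ge t+4$ we use \eqref{eq:zero}. Therefore
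\begin{align*}
\sum_{c\text{ far}}w_c^{-\beta}=\int_0^\infty\beta u^{\beta-1}F(u)\,du
&\le n\Bigl(\frac t2\Bigr)^\beta+8N_*t^{\beta/2}\int_0^{t+4}\beta u^{\beta/2-1}\,du\\
&\le t^\beta+16N_*t^\beta e^{2\beta/t}\ \le\ 22N_*t^\beta.
\end{align*}
Together with \eqref{eq:near}, this shows that she spends at least a fraction $\frac{1/2}{1/2+22}=\frac1{45}$ of her budget on near cells. This completes the proof.\qed

\end{document}
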